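\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Age of Information: A Polylogarithmic Bound on the Price of Preemption in IFR Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source generates status updates as a Poisson process of rate $\lambda$, and a monitor receives them through a finite, interference-free relay network of arbitrary topology. The links have independent service times with increasing failure rate (IFR) and means at most $m$. Examples are deterministic times and gamma times of shape $k\ge1$. Let $L$ be $1/\lambda$ plus the mean time a single flooded packet needs to cross the empty network. No causal policy has average age below $L$. We prove that LCFS with preemption, run at every node without coordination or tuning, has average age at most $L+Ce^{5\lambda m}m\log^3(2+L/m)$, where $C$ is an absolute constant. Thinning the source removes the exponential factor, so the minimum average age is determined to within $O(m\log^3(2+L/m))$ at every rate. In contrast, for identical gamma links with $k\ge1$ and any fixed rate, there are networks in which LCFS without preemption is worse by an arbitrarily large factor.
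\end{abstract}

\section{Introduction}
\label{Intro}
A monitor that tracks a remote source is only as well informed as the freshest update it has received. If at time $t$ that update has generation time $u(t)$, the \emph{age} at the monitor is $\Delta(t)=t-u(t)$ \cite{realtime}. The design problem is to manage the packets so as to minimize
\begin{equation}
\label{eq:age}
\Delta=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\E(\Delta(t))\,\mathrm{d}t.
\end{equation}
Two basic schemes are Last Come First Served (LCFS) with and without preemption \cite{queues}.

Najm and Nasser in \cite{gamma} analyze these schemes for one server with gamma service time (Erlang in the second scheme), which they propose as a model of a chain of relays. They find that preemption can be very costly once the service time has memory, and they recommend a high update rate without preemption. Finer preemption rules for one server have been developed since, for instance in \cite{taming,squeezing}. A relay network, however, holds many updates at once, and every relay can preempt. This paper asks how much preemption costs in the network itself.

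The answer is known for exponential links. Bedewy et al.\ in \cite{multihop} prove that preemption is then optimal in every topology. The resulting age is computed in \cite{line} for a line and in \cite{memoryless} for general networks. Maranzatto and Michelen in \cite{fpp} identify it with a first-passage percolation time.

Much less is known for links with memory. For New-Better-than-Used (NBU) service times and arbitrary arrivals, \cite{multihop} bounds the gap to optimality of the scheme \emph{without} preemption. That bound grows linearly with the number of hops, and it requires each node to have only one incoming link. The same paper reports simulations in which preemption is far from optimal. The non-exponential model of \cite{renewal} is different, since its links fire at renewal times regardless of packet arrivals. Long bufferless lines with general service times are studied in \cite{loss}, but for throughput rather than age.

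We consider Poisson updates of rate $\lambda$ and independent IFR links with means at most $m$. Let $D$ be the mean first-passage time from the source to the monitor and let $L=D+1/\lambda$. Write $\Delta_{\rm P}$ and $\Delta_{\rm NP}$ for the average ages with and without preemption, and $\Delta^*$ for the infimum over all causal policies. Our results are the following:
\begin{itemize}
\item In every finite network,
\begin{equation}
\label{eq:main}
L\le\Delta^*\le\Delta_{\rm P}\le L+Ce^{5\lambda m}m\log^3\!\Big(2+\frac Lm\Big).
\end{equation}
The constant $C$ is absolute. In particular, it does not depend on the size or the degrees of the network. Thus, for bounded $\lambda m$, both the optimality theorem of \cite{multihop} and the first-passage formula for the average age extend from exponential to IFR links, up to a polylogarithmic term.
\item For identical gamma links with $k\ge1$ and any fixed $\lambda$, the ratio $\Delta_{\rm NP}/\Delta_{\rm P}$ is unbounded over networks. The recommendation for one server can therefore be reversed in a network.
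\end{itemize}

The main difficulty is that preemption is not monotone: removing one update can free a second, which then destroys a third. We avoid describing the steady state. Instead, we prove inequalities for one update that hold whatever the fresher updates do.

Section~\ref{PC} gives the model and the lower bound. Section~\ref{preempt} proves the upper bound in \eqref{eq:main}, and Section~\ref{nopreempt} treats LCFS without preemption. Section~\ref{special} discusses gamma and deterministic service times.

\section{Preliminaries}
\label{PC}
\subsection{General definitions}
The network is a finite directed graph $G$ without self-loops, in which parallel links are allowed. It has a source $s$ and a monitor $v\ne s$ reachable from $s$. Updates appear at $s$ as a Poisson process of rate $\lambda$. The network starts empty, with $\Delta(0)=0$.

Links do not interfere with each other. A link $e=(x,y)$ serves one update at a time, chosen among those that $x$ has received. Each transmission needs an independent copy of a service time $S_e>0$, which is not known before the transmission ends. A \emph{causal policy} sees the past of the whole network. It may randomize, idle, drop updates, and abort, restart or resume transmissions.

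In both LCFS schemes, a node ignores an update unless it is fresher than all those received before. Otherwise it offers the update to all its outgoing links. \emph{With preemption}, each of these links aborts its transmission and starts the new one. \emph{Without preemption}, a busy link puts the new update in a buffer of size one, overwriting its content, and serves the buffer as soon as it is free.

For independent $(S_e)$, let
\[
T=\min_{\gamma:\,s\to v}\ \sum_{e\in\gamma}S_e,\qquad D=\E(T),\qquad L=D+\frac1\lambda,
\]
where $\gamma$ ranges over paths. Logarithms are natural.

\subsection{Defining the service time}
\begin{definition}
A service time $S>0$ is IFR if $\Lambda(u)=-\log\PP(S>u)\in[0,\infty]$ is convex on $[0,\infty)$.
\end{definition}
The gamma law $\Gamma(k,\theta)$ with shape $k\ge1$ and scale $\theta$ is IFR, and so are uniform and deterministic laws. Throughout, each $S_e$ is IFR with $\E(S_e)\le m$. The law may depend on $e$.

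We use three standard facts \cite{barlow}. Let $\xi$ be exponential with mean one. First, $\Lambda$ is superadditive, so $\PP(S>2u)\le\PP(S>u)^2$. Second, $S$ has the law of $\varphi(\xi)$, where $\varphi(z)=\inf\{u:\Lambda(u)\ge z\}$ is nonnegative, nondecreasing and concave on $(0,\infty)$. Third, $\E(\psi(S))\le\E(\psi(m\xi))$ for every nondecreasing convex $\psi$, which gives
\begin{equation}
\label{eq:tail}
\E\big(e^{S/2m}\big)\le2,\qquad\PP(S\ge z)\le e^{1-z/m}.
\end{equation}

\subsection{A lower bound on the average age}
\begin{proposition}
\label{prop:lower}
Every causal policy has average age at least $L$.
\end{proposition}
\begin{proof}
Fix $g\ge0$ and call an update new if it is generated after $g$. Give each link an independent unit exponential $\xi_e$. Until a new update has crossed $e$, let $u_1,u_2,\dots$ be the amounts of service received by the transmissions of new updates on $e$. Let the one in progress end when $\sum_l\Lambda_e(u_l)$ reaches $\xi_e$, and use independent randomness for all other completions. Since $\xi_e$ is memoryless, this construction has the correct law.

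By superadditivity, no new update crosses $e=(x,y)$ until at least $\varphi_e(\xi_e)$ after $x$ first holds one. Hence the time from $g$ until $v$ holds a new update stochastically dominates $X+T$, where $X$ is an independent exponential of rate $\lambda$. Taking $g=t-a$ gives $\E(\Delta(t))\ge\int_0^t\PP(X+T>a)\,\mathrm{d}a$, which tends to $L$.
\end{proof}

\subsection{Computing the average age with preemption}
A \emph{barrier} is a function $H$ from the nodes to $(-\infty,0]$. It represents the times at which fresher updates reach the nodes. Given a starting time $t_0$ and service times $S=(S_e)$, a simple path $s=x_0,x_1,\dots$ with links $e_1,e_2,\dots$ has arrival times $t_j=t_{j-1}+S_{e_j}$.

\begin{definition}
The path is \emph{open} for $H$ if $t_j<H(x_j)$ for all $j\ge0$. Its link $e_j$ is \emph{late} if $t_j\ge H(x_{j-1})$. The path is \emph{clear} if it is open and has no late link.
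\end{definition}

Paths end at $v$ unless we say otherwise. Both properties are preserved by starting earlier, by reducing service times, and by erasing loops from a walk. We write $q_H(t)$ for the probability that an open path exists when $t_0=t$.

Extend the Poisson process to negative times, and number the updates backward, so that their generation times are $0>g_1>g_2>\cdots$. Give each update its own independent vector of service times. Let $H_i(x)$ be the minimum of $0$ and the first time at which $x$ receives one of the updates $1,\dots,i$. Thus $H_0\equiv0$, and $H_i(s)=g_i$ for $i\ge1$.

Under preemption, an update is unaffected by older ones. It crosses a link exactly when it finishes before a fresher update reaches the tail of that link (ties have probability zero). Therefore $H_i$ is obtained from $H=H_{i-1}$ as
\begin{equation}
\label{eq:rec}
H'(x)=\min\{H(x),a(x)\},
\end{equation}
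where $a(x)$ is the earliest time at which update $i$ reaches $x$ by a clear path, or $\infty$ if there is none.

Let $I$ be the first $i$ with $H_i(v)<0$, and let $\Delta_\infty=-g_I$ (infinite if there is no such $i$). Then $\Delta(t)$ has the law of $\min\{t,\Delta_\infty\}$, so $\Delta_{\rm P}=\E(\Delta_\infty)$. Whether some update is both generated and delivered within a given interval depends only on the updates generated in that interval. Hence
\begin{equation}
\label{eq:submult}
\PP(\Delta_\infty>a+b)\le\PP(\Delta_\infty>a)\,\PP(\Delta_\infty>b).
\end{equation}

\section{Age of information for LCFS with preemption}
\label{preempt}
We will measure a barrier by how early a fictitious packet, the \emph{probe}, must leave the source to have an open path. For $H_0$ the mean of this quantity is $D$. Lemma~\ref{lem:probe} bounds the harm that one more update does to a probe that leaves $w$ time units before it. The bound decays like $1/w$, so its integral is only logarithmic. Lemma~\ref{lem:success} then lets us sum over the updates.

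\subsection{Probability of successful reception}
On one link, an update escapes preemption with probability $\E(e^{-\lambda S})\ge e^{-\lambda m}$. For an update that has an open path, a whole network obeys a bound of the same form. The proof combines Russo's formula with a local modification, as in \cite{AG}.

\begin{lemma}
\label{lem:success}
Let $H$ be any barrier and let $t_0=H(s)-X$, where $X$ is exponential of rate $\lambda$ and independent of $S$. Then
\[
\PP(\text{a clear path exists})\ge e^{-4\lambda m}\,\E(q_H(t_0)).
\]
\end{lemma}
\begin{proof}
Mark each link independently with probability $\alpha$. Call a path \emph{admissible} if it is open and $t_j<H(x_{j-1})+3m$ for each of its marked links $e_j$. Let $f(\alpha)$ be the probability that an admissible path exists, so $f(0)=\E(q_H(t_0))$. When all links are marked, adding $3m$ to $X$ makes an admissible path clear. Since $X$ is memoryless, a clear path exists with probability at least $e^{-3\lambda m}f(1)$. It therefore suffices to prove $-f'\le\lambda mf$.

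Call $e$ pivotal if an admissible path exists when $e$ is unmarked but not when $e$ is marked. Russo's formula states that $-f'(\alpha)=\sum_e\PP(e\text{ is pivotal})$.

Let $e=(x,y)$, and suppose that some admissible path reaches $x$. Write the earliest such arrival time as $H(x)-\mu_e$. Let $\mathcal E_e$ be the event that $\mu_e$ is defined, that no admissible path to $v$ avoids $e$, and that there is one when $e$ is unmarked and $S_e$ is replaced by $\mu_e+3m$. Neither $\mu_e$ nor $\mathcal E_e$ depends on $S_e$.

If $e$ is pivotal, then $S_e\ge\mu_e+3m$, because otherwise the earliest route to $x$ would satisfy the constraint of the mark. It follows that $\mathcal E_e$ holds. Call $e$ \emph{special} if $\mathcal E_e$ holds and $S_e\le2m$. By \eqref{eq:tail} and $\PP(S_e\le2m)\ge\frac12$,
\begin{equation}
\label{eq:russo}
-f'(\alpha)\le2\,\E\Big(\sum_{e\text{ special}}\exp(-2-\mu_e/m)\Big).
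\end{equation}

Let $e$ be special, and let $\gamma_e$ be a path that witnesses $\mathcal E_e$. With the actual service times and marks, $\gamma_e$ is admissible. It also reaches each node after $e$ more than $\mu_e+m$ before the barrier.

Now let $e'=(x',y')$ be another special link. Every admissible path contains both $e$ and $e'$. If $e'$ follows $e$ on $\gamma_e$, then $\mu_{e'}>\mu_e+m$, and the symmetric statement holds on $\gamma_{e'}$. In the remaining case, $e'$ precedes $e$ on $\gamma_e$ and $e$ precedes $e'$ on $\gamma_{e'}$. Then either $\gamma_e$ reaches $x'$ no later than $\gamma_{e'}$ does, or $\gamma_{e'}$ reaches $x$ no later than $\gamma_e$ does. Follow the earlier path to that node and the other path afterwards. This yields an admissible path that avoids $e$ or $e'$, a contradiction. So the values $\mu_e$ of the special links are at least $m$ apart.

Given the service times and marks, an admissible path exists exactly when $X>X_c$, for some $X_c\ge0$. For any smaller head start that still exceeds $X_c$, an admissible path exists and contains every special link. Hence $\mu_e\ge X-X_c$ for special $e$. Given $X>X_c$, the difference $X-X_c$ is exponential of rate $\lambda$. Thus \eqref{eq:russo} gives
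\[
-f'(\alpha)\le\frac{2e^{-2}}{1-e^{-1}}\cdot\frac{\lambda m}{1+\lambda m}\,f(\alpha)\le\lambda mf(\alpha).\qedhere
\]
\end{proof}

\subsection{Speeding up a packet}
From now on, $\ell\ge3$ is a parameter and $\delta=e^{-\ell}$. The next lemma says that if a packet has a reasonable chance of being much slower, then it can be made slightly faster at a small \emph{relative} cost in probability. We use the triangular (Knothe) transport map, as in \cite{talagrand}, but move in the opposite direction. Small perturbations of the link times are also the basis of the fluctuation bounds in \cite{chatterjee}.

\begin{lemma}
\label{lem:speed}
Let $S$ be a finite vector of independent IFR times with means at most $m$. Let $F$ be a nondecreasing function with values in $(0,1]$, such that $\log F$ is $\frac1{2m}$-Lipschitz in each coordinate and $\E(F(S))\ge\delta^2$. For $0<\epsilon\le\frac14$, there are random vectors $S^-\le S\le S^+$ and an event $\mathcal B$ with $\PP(\mathcal B)\ge1-2\delta$ such that:
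\begin{itemize}
\item[(i)] $S-S^-\ge\epsilon(S^+-S)$ in each coordinate;
\item[(ii)] $F(S^+)\ge\delta^3$ on $\mathcal B$;
\item[(iii)] $\PP(S\in B)\ge e^{-20\epsilon\ell}\,\PP(S^-\in B,\ \mathcal B)$ for every Borel set $B$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $S_j=\varphi_j(\xi_j)$ with independent unit exponentials $\xi_j$. Let $Z=\E(F(S))$, and let $\nu$ have density $F/Z$ with respect to the law of $\xi=(\xi_j)$. Fix the first $j-1$ coordinates, and let $F_j(u)$ be the conditional mean of $F$ given them and $\xi_j=u$. Under $\nu$, the conditional failure rate of coordinate $j$ at $u$ is
\[
\frac{F_j(u)}{\int_0^\infty F_j(u+z)e^{-z}\,\mathrm{d}z}.
\]
Concavity gives $\varphi_j(u+z)-\varphi_j(u)\le\varphi_j(z)$, so
\[
F_j(u)\le F_j(u+z)\le F_j(u)\,e^{\varphi_j(z)/2m}.
\]
By \eqref{eq:tail}, the failure rate lies in $[\frac12,1]$.

Define $\xi_1^+,\xi_2^+,\dots$ successively: $\xi_j^+$ is the point at which the integral of this failure rate, given $\xi_1^+,\dots,\xi_{j-1}^+$, equals $\xi_j$. Then $\xi^+$ has law $\nu$, $\xi^+\ge\xi$, and $\partial\xi_j^+/\partial\xi_j=1+b_j$ with $0\le b_j\le1$.

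For $-\frac14\le t\le1$, the map $\Phi_t(\xi)=\xi+t(\xi^+-\xi)$ is triangular. Its $j$th coordinate is an increasing bijection of $(0,\infty)$ as a function of $\xi_j$. Changing variables one coordinate at a time, we get for every Borel set $B$
\begin{gather}
\PP(\xi\in\Phi_t(B))=\E\big(J_t\mathbf 1_{\{\xi\in B\}}\big),\label{eq:jac}\\
J_t=\prod_j(1+tb_j)\,e^{-t(\xi_j^+-\xi_j)}.\nonumber
\end{gather}
In particular $\E(J_t)=1$. Let $S^+$ and $S^-$ be the service times given by $\Phi_1(\xi)$ and $\Phi_{-\epsilon}(\xi)$. Concavity of $\varphi_j$ gives (i). Since $\xi^+$ has law $\nu$, we have $J_1=Z/F(S^+)\ge\delta^2$.

Let $\mathcal B=\{J_{1/2}\le1/\delta,\ F(S^+)\ge\delta^3\}$. Its complement has probability at most $\delta+\delta^3/Z\le2\delta$. On $\mathcal B$,
\[
\frac19\sum_jb_j^2\le\sum_j\log\frac{(1+b_j/2)^2}{1+b_j}=\log\frac{J_{1/2}^2}{J_1}\le4\ell.
\]
Using $\log(1-z)\ge-z-z^2$ and $\log(1+z)\ge z-z^2/2$ on $[0,\frac12]$, we obtain
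\begin{align*}
\log J_{-\epsilon}&+2\epsilon\log J_{1/2}\\
&=\sum_j\big[\log(1-\epsilon b_j)+2\epsilon\log(1+b_j/2)\big]\\
&\ge-\frac\epsilon2\sum_jb_j^2\ge-18\epsilon\ell.
\end{align*}
So $J_{-\epsilon}\ge e^{-20\epsilon\ell}$ on $\mathcal B$, and (iii) follows from \eqref{eq:jac}.
\end{proof}

\subsection{Effect of one update on the probe}
\begin{lemma}
\label{lem:probe}
Let $H$ be a barrier with $H(v)=0$, and let $-m/\delta\le g<H(s)$ and $w>0$. An update starts at time $g$ with service times $S$, and produces the barrier $H'$ of \eqref{eq:rec}. A probe starts at time $g-w$ with an independent copy $\hat S$ of $S$. Let $\cU$ be the event that the update has a clear path for $H$ or the probe has an open path for $H'$. Then
\[
\PP(\cU)\ge q_H(g-w)-\min\Big\{1,\frac{160m\ell^2}{w}\Big\}q_H(g)-4\delta.
\]
\end{lemma}

The proof reveals $S$ backward from the monitor. On the revealed links, the two packets share their service times and lateness is forgiven. We stop as soon as a head start of $w$ is almost certain to suffice. At that point the unrevealed links can still cause a delay of order $w$. Lemma~\ref{lem:speed} turns this into a small speed-up that removes all the forgiven lateness. The comparison of shared and independent links is in the spirit of \cite{BK}.

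\begin{proof}
\emph{1) Exploring backward.} Define
\[
\rho(x)=\max_{\gamma:\,x\to v}\ \min_{x'\in\gamma}\{H(x')-S_\gamma(x,x')\},
\]
where $S_\gamma(x,x')$ is the total service time from $x$ to $x'$ along $\gamma$, and $\max\emptyset=-\infty$. A packet with service times $S$ that is at $x$ at time $t$ has an open continuation to $v$ exactly when $t<\rho(x)$.

We compute $\rho$ by Dijkstra's algorithm. Let $Q_0=\emptyset$, $\rho_0(v)=0$, and $\rho_0=-\infty$ elsewhere. Let $y_{n+1}$ maximize $\rho_n$ outside $Q_n$, with ties broken by a fixed order, and let $Q_{n+1}=Q_n\cup\{y_{n+1}\}$. For $n\ge1$ and $x\notin Q_n$, put
\[
\rho_n(x)=\min\Big\{H(x),\max_{e=(x,y),\,y\in Q_n}(\rho(y)-S_e)\Big\}.
\]
Clearly $\rho_n\le\rho$. Looking at the first link by which a maximizing path enters $Q_n$ gives
\begin{equation}
\label{eq:dijk}
\rho_n(y_{n+1})=\rho(y_{n+1})=\max_{x\notin Q_n}\rho(x).
\end{equation}
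Let $\cF_n$ be generated by $y_1,\dots,y_n$ and the times $S_e$ of the links whose heads are in $Q_n$. We call these links \emph{revealed}. Both $\rho_n$ and $y_{n+1}$ are $\cF_n$-measurable. Given $\cF_n$, all other service times are independent and have their original laws. We consider $n\le\bar n$, where $y_{\bar n+1}=s$.

Let $G_n$ be $G$ with the nodes of $Q_n$ deleted. Let $a_n(x)$ be the earliest arrival time of the update at $x$ by a clear path in $G_n$. Let $p_n(x)$ be that of the probe by a path in $G_n$ that is open for $\min\{H,a_n\}$. Each is $\infty$ if there is no such path. Define
\begin{align*}
\cA_n&=\{a_n(x)<\rho_n(x)\text{ for some }x\in G_n\},\\
\cU_n&=\cA_n\cup\{p_n(x)<\rho_n(x)\text{ for some }x\in G_n\}.
\end{align*}
Then $\cU_0=\cU$, and $\cA_0$ is the event that the update has a clear path. Each $\cA_n$ implies that the update has an open path.

\emph{2) Sharing service times.} We claim that for $n<\bar n$,
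\begin{equation}
\label{eq:super}
\PP(\cU_{n+1}\setminus\cA_{n+1}\mid\cF_n)\le\PP(\cU_n\setminus\cA_n\mid\cF_n).
\end{equation}
Write $y=y_{n+1}$. Condition also on both packets' service times inside $G_{n+1}$, which fixes $a=a_{n+1}$ and $p=p_{n+1}$. Below, $x$ ranges over $G_{n+1}$ and $e$ over the links $(x,y)$. The event $\cU_{n+1}\setminus\cA_{n+1}$ is the intersection of:
\begin{itemize}
\item[(a)] $a(x)\ge\rho_n(x)$ for all $x$, and $a(x)+S_e\ge\rho(y)$ for all $e$;
\item[(b)] $p(x)<\rho_n(x)$ for some $x$, or $p(x)+S_e<\rho(y)$ for some $e$.
\end{itemize}
Given (a), the times $S_e$ are independent and stochastically larger than the $\hat S_e$. So replacing $S_e$ by $\hat S_e$ in (b) does not decrease the probability of the intersection.

Under (a), the update does not reach $y$ in $G_n$ before time $\rho(y)$. Its arrivals before that time are thus the same in $G_n$ and $G_{n+1}$. Since $\rho_n\le\rho(y)$, the event $\cA_n$ fails. The probe's path in the modified (b) ends before $\rho(y)\le H(y)$, so it is open for $\min\{H,a_n\}$ and $\cU_n$ holds. This proves \eqref{eq:super}.

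By optional stopping, every stopping time $\kappa\le\bar n$ satisfies
\begin{equation}
\label{eq:stop}
\PP(\cU)\ge\PP(\cU_\kappa)-\big(\PP(\cA_\kappa)-\PP(\cA_0)\big).
\end{equation}

\emph{3) Choosing the stopping time.} With $t_0=g$, let
\begin{align*}
Y(S)&=\min_\gamma\max_{j\ge1}\big(t_j-\min\{H(x_{j-1}),H(x_j)\}\big),\\
F(S)&=\exp\big(-\max\{w-Y(S),0\}/2m\big).
\end{align*}
A packet that starts at $g-w$ with service times $S$ has a clear path exactly when $Y(S)<w$. The function $Y$ is nondecreasing and $1$-Lipschitz in each coordinate. Let $Z_n=\E(F(S)\mid\cF_n)$. Let $\kappa$ be the first $n\le\bar n$ with $Z_n\le\delta$, or $\bar n$ if there is none.

Let $S^*$ be obtained from $S$ by resampling the links that enter $y_{n+1}$. A minimizing path for $Y(S)$ uses at most one such link $e$, so $Y(S^*)\le Y(S)+S_e^*$, where the last term is absent if it uses none. By \eqref{eq:tail}, $Z_n=\E(F(S^*)\mid\cF_{n+1})\le2Z_{n+1}$. Hence
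\begin{equation}
\label{eq:Z}
Z_\kappa\ge\delta/2\ge\delta^2\quad\text{on }\{\kappa\ge1\}.
\end{equation}

\emph{4) Bounding $\PP(\cU_\kappa)$.} Condition on $\cF_\kappa$. Define $S^c_e=\hat S_e$ if $e$ is a link of $G_\kappa$ whose tail $x$ has $p_\kappa(x)<\infty$, and $S^c_e=S_e$ otherwise. Examine the nodes of $G_\kappa$ in increasing order of $c(x)=\min\{a_\kappa(x),p_\kappa(x)\}$, exposing both service times of their outgoing links. The choice made at $x$ depends only on links exposed earlier. Therefore $S^c$ has the same conditional law as $S$.

Suppose that $Y(S^c)<w$, and take a clear path for $S^c$ that starts at $g-w$. As long as it stays in $G_\kappa$, we have $c(x_j)\le t_j$ by induction. Indeed, if the probe reaches $x_{j-1}$, then it reaches $x_j$ by time $t_j$ unless the update has done so. Otherwise the update reaches $x_{j-1}$ by time $t_{j-1}$, and it crosses $e_j$ without being late.

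If $\kappa=0$, this shows that $\cU_0$ holds. If $\kappa\ge1$, let $(x_j,x_{j+1})$ be the first link of the path that enters $Q_\kappa$. The vectors $S^c$ and $S$ agree on the revealed links, so they give the same $\rho$ on $Q_\kappa$. Hence $t_{j+1}<\rho(x_{j+1})$, which gives $t_j<\rho_\kappa(x_j)$, and again $\cU_\kappa$ holds. Consequently
\[
\PP(\cU_\kappa\mid\cF_\kappa)\ge\PP(Y(S)<w\mid\cF_\kappa)\ge1-Z_\kappa.
\]
If $Z_\kappa>\delta$, then $\kappa=\bar n$, and $\cU_\kappa$ holds whenever $g-w<\rho(s)$. Since $\PP(g-w<\rho(s))=q_H(g-w)$, the two cases give
\begin{equation}
\label{eq:U}
\PP(\cU_\kappa)\ge q_H(g-w)-\delta.
\end{equation}
As $\PP(\cA_\kappa)\le q_H(g)$, the lemma follows from \eqref{eq:stop} and \eqref{eq:U} when $w\le160m\ell^2$. Assume from now on that $w>160m\ell^2$.

\emph{5) Excluding long service times.} Give each open path of the update a score. The score is $+\infty$ if the path is clear. Otherwise it is
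\[
\min_{i\ge j}\{H(x_i)-(t_i-t_j)\},
\]
where $e_j$ is the first late link. When an open path exists, let $\gamma^*$ be one of highest score, with ties broken by a fixed order. Put $K=4m\ell$, and let $\mathcal L$ be the event that $\gamma^*$ exists and has a link with $S_e>K$.

Reducing $S_e$ cannot close a path or lower its score, and it does not affect paths that avoid $e$. So it preserves the event $\{e\in\gamma^*\}$. Let $z=\PP(S_e>K/2)$. Then $\PP(S_e>K)\le z^2$, and $z\le3\delta^2$ by \eqref{eq:tail}. Conditioning on the other service times gives
\[
\PP(e\in\gamma^*,S_e>K)\le6\delta^2\,\PP(e\in\gamma^*,\tfrac K2<S_e\le K).
\]
An open path takes total time less than $m/\delta$, so at most $1/(2\ell\delta)$ of its links take longer than $K/2$. Summing over $e$ gives $\PP(\mathcal L)\le3\delta/\ell\le\delta$.

\emph{6) Bounding $\PP(\cA_\kappa)$.} Suppose that $\kappa\ge1$ and that $\cA_\kappa$ holds. Then there is an open path made of a clear path in $G_\kappa$, a link to some $y\in Q_\kappa$, and a maximizing path for $\rho(y)$. The last part stays in $Q_\kappa$ by \eqref{eq:dijk}, since its later nodes have $\rho>\rho(y)$. The score of this path is at least $\rho(y)\ge\rho(y_\kappa)$, and so is the score of $\gamma^*$.

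If $e_j$ is the first late link of $\gamma^*$, it follows that $\rho(x_i)>\rho(y_\kappa)$ for all $i>j$, because service times are positive. These nodes lie in $Q_\kappa$. Thus \emph{every link of $\gamma^*$ after its first late link is revealed}.

Given $\cF_\kappa$ with $\kappa\ge1$, apply Lemma~\ref{lem:speed} to the unrevealed service times, with $\epsilon=2K/w\le\frac14$. This is allowed by \eqref{eq:Z}. Consider the event $(\cA_\kappa\setminus\mathcal L)\cap\mathcal B$. By (ii), $Y(S^+)\ge w-6m\ell$. On the other hand, $\gamma^*$ is open and its links take at most $K$, so
\[
Y(S^+)\le K+\sum_{e\in\gamma^*}(S_e^+-S_e).
\]
The sum is therefore at least $w-10m\ell\ge w/2$, and (i) gives $\sum_{e\in\gamma^*}(S_e-S_e^-)\ge K$.

If $\gamma^*$ has a late link, all of this saving is made by the end of the first one. No link of $\gamma^*$ is late by $K$ or more, so $\gamma^*$ is clear for $S^-$. The same is true if it was already clear for $S$. By (iii),
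\[
\PP(\cA_0\mid\cF_\kappa)\ge e^{-20\epsilon\ell}\big(\PP(\cA_\kappa\setminus\mathcal L\mid\cF_\kappa)-2\delta\big),
\]
and this is trivially true when $\kappa=0$. Taking expectations,
\[
\PP(\cA_\kappa)-\PP(\cA_0)\le\frac{160m\ell^2}{w}\,q_H(g)+3\delta.
\]
Together with \eqref{eq:stop} and \eqref{eq:U}, this proves the lemma.
\end{proof}

\subsection{Average age}
\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. For Poisson updates of any rate $\lambda>0$, in any finite network with independent IFR service times of means at most $m$,
\[
L\le\Delta^*\le\Delta_{\rm P}\le L+Ce^{5\lambda m}m\log^3(2+L/m).
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:lower}, only the last inequality remains. Take
\[
\ell=C_0\big(\lambda m+\log(2+L/m)\big),\qquad R=me^{\ell/4},
\]
where $C_0$ is a large absolute constant. For a barrier $H$, let
\[
W(H)=\int_0^R\big(1-q_H(-a)\big)\,\mathrm{d}a.
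\]
Put $V_i=W(H_i)$ for $i<I$, and $V_I=\min\{R,-g_I\}$. Then $V_0=\E(\min\{R,T\})\le D$.

Let $N$ be the first $i$ such that $i=I$ or $g_i\le-R$. Then $\E(N)\le1+\lambda R$. Since $q_H(t)=0$ for $t\ge H(s)$, in both cases $V_N=\min\{R,\Delta_\infty\}$.

Condition on the first $i-1$ updates, on the event $\{i\le N\}$, and write $H=H_{i-1}$ and $g=g_i$. Given $g$, the mean of $V_i-V_{i-1}$ is
\[
\int_0^R\big(q_H(-a)-r(a)\big)\,\mathrm{d}a.
\]
Here $r(a)=0$ for $a\le-g$. For $a>-g$, $r(a)$ is the probability $\PP(\cU)$ of Lemma~\ref{lem:probe} with $w=a+g$.

The range $a\le-g$ contributes at most $\int_g^{H(s)}q_H(t)\,\mathrm{d}t$. Since $H(s)-g$ is exponential, the mean of this integral is $\E(q_H(g))/\lambda$. The range $a>-g$ is empty unless $g>-R\ge-m/\delta$. By Lemma~\ref{lem:probe}, it contributes at most
\[
160m\ell^2\big(1+\tfrac\ell4\big)q_H(g)+4\delta R\le160m\ell^3q_H(g)+4\delta R.
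\]
By Lemma~\ref{lem:success}, $\E(q_H(g))$ is at most $e^{4\lambda m}$ times the conditional probability that $I=i$. We sum over $i\le N$ and use $\sum_i\PP(I=i)\le1$. For $M=\E(\min\{R,\Delta_\infty\})$, this gives
\[
M\le D+e^{4\lambda m}\Big(\frac1\lambda+160m\ell^3\Big)+4\delta R(1+\lambda R).
\]
We have $e^{4\lambda m}/\lambda\le1/\lambda+4me^{4\lambda m}$. For large $C_0$ the last term above is at most $m$, and
\[
M\le L+161e^{4\lambda m}m\ell^3\le\tfrac12me^{\ell/8}.
\]
Hence $\PP(\Delta_\infty>R)\le M/R\le\frac12$, and \eqref{eq:submult} yields
\[
\Delta_{\rm P}\le\frac{M}{1-M/R}\le M+\frac{2M^2}{R}\le M+m.
\]
Finally, $\ell^3$ is at most an absolute constant times $e^{\lambda m}\log^3(2+L/m)$.
\end{proof}

\begin{corollary}
\label{cor:opt}
Under the assumptions of Theorem~\ref{thm:main}, there is an absolute constant $C'$ such that for every $\lambda>0$,
\[
L\le\Delta^*\le L+C'm\log^3(2+L/m).
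\]
\end{corollary}
\begin{proof}
Let the source keep each update independently with probability $\min\{1,1/(\lambda m)\}$, and use LCFS with preemption. The retained updates form a Poisson process of rate at most $1/m$, and $L$ increases by at most $m$. Apply Theorem~\ref{thm:main}.
\end{proof}

Neither policy depends on $v$. Each therefore meets its bound at all reachable nodes simultaneously, with $L$ computed for each node.

\section{Age of information for LCFS without preemption}
\label{nopreempt}
Without preemption, a fresh update can follow a route quickly only if the older traffic ahead of it is also quick. In a network with many routes, this is expensive. Let $G_{d,n}$ be the complete $d$-ary tree of depth $n$, directed away from its root $s$, with all its leaves merged into the monitor $v$.

\begin{theorem}
\label{thm:np}
Let all links of $G_{d,n}$ have $\Gamma(k,\theta)$ service times with $k\ge1$. There is a constant $c_k>0$ such that, for all $\lambda,\theta>0$ and $d\ge2$,
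\[
\liminf_{n\to\infty}\frac{\Delta_{\rm NP}}{\Delta_{\rm P}}\ge c_k\,d^{1/(k(k+1))}.
\]
\end{theorem}
\begin{proof}
The minimum of $d$ service times has the law of $\varphi(\xi/d)$, whose mean is at most $\varphi(1/d)$ by concavity. Since $\Lambda(u)\sim(u/\theta)^k/\Gamma(k+1)$ as $u\to0$, we have $\varphi(1/d)\le C_k\theta d^{-1/k}$ for some $C_k$. Choosing the fastest link at each level gives $D\le n\varphi(1/d)$. By Theorem~\ref{thm:main},
\begin{equation}
\label{eq:treeP}
\Delta_{\rm P}\le C_kn\theta d^{-1/k}+o(n).
\end{equation}

Now consider LCFS without preemption. Fix $g\ge\sqrt n$, and call an update old or new according to whether it is generated before or after $g$. Condition on the source, assuming that an update is generated in $[g-\sqrt n,g]$. This has probability $1-e^{-\lambda\sqrt n}$.

Each of the $d^n$ paths from $s$ to $v$ is a tandem of queues. On a fixed path, let $O_j$ be the time at which the last old update crosses link $j$, and $N_j$ the time at which the first new update does. Let $O_0$ and $N_0$ be the corresponding generation times.

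Condition on the first $j-1$ links. Just after time $O_{j-1}$, link $j$ is serving an old update, and $O_j-O_{j-1}$ is at least the remaining service time. The gamma failure rate is at most $1/\theta$, so this remaining time stochastically dominates an exponential of mean $\theta$. The first new transmission on link $j$ starts after this service ends, and no earlier than $N_{j-1}$. It takes an independent $\Gamma(k,\theta)$ time.

Thus each increment of $O_j+N_j$ conditionally dominates $\Gamma(k+1,\theta)$. Since $N_n\ge O_n$, the variable $2(N_n-g)+\sqrt n$ dominates $\Gamma(h,\theta)$, where $h=n(k+1)$. The Chernoff bound gives $\PP(\Gamma(h,\theta)\le z)\le(ez/(h\theta))^h$ for $z\le h\theta$. Take $z=\frac13h\theta d^{-1/(k+1)}$. By a union bound over the paths, a new update reaches $v$ by time $g+(z-\sqrt n)/2$ with probability at most $(e/3)^h$.

These bounds are uniform in $g$. Hence
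\[
\Delta_{\rm NP}\ge(1-o(1))\,\frac{k+1}{6}\,n\theta d^{-1/(k+1)},
\]
and comparing with \eqref{eq:treeP} completes the proof.
\end{proof}

\section{Age of information for gamma and deterministic service times}
\label{special}
Theorem~\ref{thm:main} applies to any combination of deterministic links and gamma links of shape at least one. No limit in $k$ is needed for the deterministic case.

The one-link formulas of \cite{gamma} explain two features of the theorem. For a deterministic link of duration $m$ we have $\Delta_{\rm P}=e^{\lambda m}/\lambda$ and $L=m+1/\lambda$. So some factor exponential in $\lambda m$ is unavoidable when the source is not thinned. For a gamma link we have $\Delta_{\rm P}=(1+\lambda\theta)^k/\lambda$, which is smaller than $L=k\theta+1/\lambda$ when $k<1$. So the lower bound fails for every shape that we exclude.

To see the scale of the bound, fix $\lambda$ and take identical $\Gamma(k,\theta)$ links with $k\ge1$. Let the monitor be $n$ hops from the source, in any topology. Then $D\le nk\theta$, so LCFS with preemption is within $O(\log^3n)$ of the best causal policy. The guarantee of \cite{multihop}, which applies to trees and to the scheme without preemption, is a gap of $(2n-1)k\theta$.

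\section{Conclusion}
\label{conclusion}
For Poisson updates and independent IFR links, we showed that the minimum average age in any finite interference-free network is $1/\lambda$ plus the mean transit time of a single flooded packet, up to $O(m\log^3(2+L/m))$. When $\lambda m$ is bounded, plain LCFS with preemption meets this bound. LCFS without preemption can miss it by an arbitrarily large factor.

We do not claim that the third power of the logarithm is optimal. The bound also depends on the largest mean service time, even if the slowest link is rarely useful. Non-Poisson sources, NBU service times that are not IFR, and the average peak age are not covered by our results.

\end{document}
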